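\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\hs}{\hat{\sigma}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}

\title{Shift-Invariant Optimal Plans in Ergodic Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Write the two-sided Bernoulli space on $d$ symbols as the product of its future and its past, and minimize a Lipschitz cost among the plans whose two marginals are invariant for the one-sided shift. Lopes and Mengue asked when the optimal plan is invariant for the two-sided shift.

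We show that every invertible, non-atomic ergodic system of entropy less than $\log d$ is isomorphic to the unique optimal plan of some Lipschitz cost. Positive entropy makes this invariance very unstable. If an ergodic invariant optimal plan has dimension $D>0$, then some plan within $\eps$ of the optimal cost is at Wasserstein distance at least $(\log 1/\eps)^{-1/D-o(1)}$ from its own shift. For entropy less than $\log d$, the exponent cannot be improved.

We also determine the supports of the optimal plans when invariance survives the addition of small Lipschitz coboundaries to the cost. Among supports of invariant probabilities, those that occur are exactly the ones whose past--future graphs of large order have no cycles. They are finite unions of minimal eventually dendric subshifts, and so have linear complexity. On four symbols, Sturmian measures of bounded type occur inside open sets of costs all of whose optimal plans are invariant.
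\end{abstract}

\section{Introduction}

Fix $d\geq 2$ and $0<\theta<1$, and let $A=\{1,\dots,d\}$. We write $\sigma$ for the shift on $A^{\mathbb N}$ and $\hs$ for the left shift on $\Omega=A^{\mathbb Z}$. A point $z\in\Omega$ is a pair $(x,y)$, with future $x=(z_1,z_2,\dots)$ and past $y=(z_0,z_{-1},\dots)$. The metric is
\[\dist(z,z')=\theta^{\min\{|i|\,:\,z_i\neq z_i'\}},\]
and $\Lip(u)$ is the Lipschitz constant of a function $u$. We put $\delta u=u\circ\hs-u$.

In Classical Transport the two marginals of a plan are prescribed \cite{Vi}. In the second class of Ergodic Transport problems of Lopes and Mengue \cite{LM} they are only required to be stationary. Let $\Pi$ be the set of probabilities on $\Omega$ whose $x$-marginal and $y$-marginal are both $\sigma$-invariant. For a Lipschitz cost $c:\Omega\to\mathbb R$ put
\[\alpha(c)=\min_{\pi\in\Pi}\int c\,d\pi .\]
The minimizers are the optimal plans. From now on, a plan is called \emph{invariant} when it is $\hs$-invariant. Every $\hs$-invariant probability belongs to $\Pi$, but an example in \cite{LM} shows that the optimal plan need not be invariant. Lopes and Mengue ask for conditions on $c$ under which it is. When this happens, the transport problem solves the Ergodic Optimization problem for $c$ on $\Omega$.

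The closest earlier results concern dynamically defined costs. Lopes, Oliveira and Thieullen \cite{LOT} proved that the natural extension of the unique maximizing probability of a H\"older potential is an optimal coupling of its marginals, the cost being minus the involution kernel. Under a twist condition this plan lies on a graph; see also \cite{CLO}. The invariance theorems of \cite{Mo} use a symmetry of the cost, which we do not have. In the constrained problems of \cite{GM}, invariance is imposed on all competitors.

We will see that the possible invariant solutions depend on how strongly the cost enforces invariance. The \emph{defect} of a plan is
\[\Delta(\pi)=W_1(\pi,\hs_*\pi)=\sup\Big\{\int\delta u\,d\pi:\ \Lip(u)\leq1\Big\},\]
and the \emph{modulus of invariance} of $c$ is
\[\omega_c(\eps)=\sup\Big\{\Delta(\pi):\ \pi\in\Pi,\ \int c\,d\pi\leq\alpha(c)+\eps\Big\}.\]
By compactness, all optimal plans are invariant if and only if $\omega_c(\eps)\to0$ as $\eps\to0$. This condition alone puts almost no restriction on their dynamics.

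\begin{theorem}[\textbf{Realization}]\label{real}
Consider an invertible ergodic transformation of a non-atomic standard probability space, with entropy less than $\log d$. There is a Lipschitz cost which has a unique optimal plan $\mu$, such that $\mu$ is invariant and $(\Omega,\mu,\hs)$ is isomorphic to the given system.
\end{theorem}

\begin{remark}
Entropy $\log d$ must be excluded. The uniform Bernoulli measure is the product of its marginals, so it is not an extreme point of $\Pi$. When the entropy is positive, the plan of Theorem \ref{real} has non-atomic conditional measures over both coordinates, and gives zero mass to every graph. Extreme couplings of this kind, without dynamics, go back to Losert \cite{Los}.
\end{remark}

An ergodic probability on $\Omega$ with entropy $h$ has Hausdorff dimension $2h/\log(1/\theta)$. This number determines the best possible logarithmic exponent of the modulus.

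\begin{theorem}[\textbf{Entropy and the modulus of invariance}]\label{rate}
Let $0<h<\log d$ and $D=2h/\log(1/\theta)$.

I) Suppose that a Lipschitz cost $c$ has an ergodic invariant optimal plan of entropy at least $h$. Then, for every $\gamma>1/D$,
\[\omega_c(\eps)\geq(\log1/\eps)^{-\gamma}\quad\text{for all small }\eps>0.\]

II) For every $0<\gamma<1/D$ there is a Lipschitz cost $c$ which has an ergodic invariant optimal plan of entropy at least $h$ and satisfies
\[\omega_c(\eps)\leq(\log1/\eps)^{-\gamma}\quad\text{for all small }\eps>0.\]
\end{theorem}

In particular, a H\"older bound on $\omega_c$ forces zero entropy.

We now turn to linear bounds. Adding a coboundary $\delta u$ to the cost does not change the integral of any invariant plan, but it does change the transport problem.

\begin{definition}
A Lipschitz cost $c$ is \textbf{robust} if there is $\eta>0$ such that $c+\delta u$ has an invariant optimal plan whenever $\Lip(u)\leq\eta$.
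\end{definition}

Lemma \ref{linear} shows that $c$ is robust if and only if $\omega_c(\eps)=O(\eps)$. If a condition on the cost is open in the Lipschitz norm and guarantees an invariant optimal plan, then it implies robustness.

Let $\Sigma_c$ be the closure of the union of the supports of the optimal plans. Taking a countable convex combination, we see that $\Sigma_c$ is the support of one optimal plan.

For a subshift $\Sigma\subset\Omega$, let $\cL_n$ be the set of its words of length $n$, and $p(n)=\#\cL_n$. The \emph{past--future graph} $G_{m,n}$ is the bipartite graph with left vertices $\cL_m$, right vertices $\cL_n$, and one edge from $v$ to $v'$ for each letter $a$ such that $vav'$ occurs in $\Sigma$. Two parallel edges count as a cycle.

\begin{definition}
$\Sigma$ is a \textbf{forest subshift} if $G_{m,n}$ has no cycle whenever both $m$ and $n$ are large.
\end{definition}

The \emph{extension graph} $E_{m,n}(w)$ of a word $w$ is the bipartite graph formed by the edges $(a,b)\in\cL_m\times\cL_n$ such that $awb$ occurs in $\Sigma$, together with their endpoints. The subshift is \emph{eventually dendric} if $E_{1,1}(w)$ is a tree for all long $w$. This class was introduced by Dolce and Perrin \cite{DP}, extending the tree sets of \cite{BDD}. It contains the Sturmian and Arnoux--Rauzy subshifts and the natural codings of regular interval exchanges.

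\begin{theorem}[\textbf{Robust invariance}]\label{robust}
Let $c$ be a Lipschitz cost.

I) If $c$ is robust, then $\Sigma_c$ is a forest subshift. It is a finite union of minimal eventually dendric subshifts, and its complexity $p(n)$ is an affine function of $n$ for large $n$.

II) If some optimal plan of $c$ is supported in a forest subshift $\Sigma$, then $c+t\dist(\cdot,\Sigma)$ is robust for every $t>0$.
\end{theorem}

\begin{corollary}\label{cor}
The sets $\Sigma_c$ with $c$ robust are exactly the forest subshifts that are supports of invariant probabilities. A minimal subshift is conjugate to such a set, on some finite alphabet, if and only if it is eventually dendric.
\end{corollary}

\begin{example}
The ternary Chacon subshift has $p(n)=2n+1$ and is not eventually dendric \cite[Example 3.4]{DP}. Its invariant probability is isomorphic to a unique optimal plan, but no subshift conjugate to it is the set $\Sigma_c$ of a robust cost. The Tribonacci subshift has the same complexity, and does occur for a robust cost after recoding.
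\end{example}

Aperiodic plans occur even if we allow all small perturbations of the cost.

\begin{theorem}[\textbf{Open sets of costs}]\label{open}
Let $A=\{0,1\}^2$, and let $\rho\in(0,1)$ be irrational with bounded partial quotients. There is a Lipschitz cost $c$ whose unique optimal plan is the Sturmian measure of slope $\rho$, written in blocks of length two, and there is $\eta>0$ such that all optimal plans of $c+f$ are invariant whenever $\Lip(f)<\eta$.
\end{theorem}

We do not determine which other forest subshifts occur in this stronger way.

The following observation is used throughout. Call a function \emph{split} if it has the form
\[s(z)=\psi(z_{-1},z_{-2},\dots)+\varphi(z_1,z_2,\dots)\]
with $\psi$ and $\varphi$ Lipschitz. Then $\delta s=\psi(y)-\psi(\sigma y)+\varphi(\sigma x)-\varphi(x)$, so
\begin{equation}\label{split}
\int\delta s\,d\pi=0\qquad\text{for all }\pi\in\Pi .
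\end{equation}
Thus invariance depends on how well split functions approximate the other functions. The relation of such sums with extreme couplings and with alternating cycles is classical \cite{Do,Li,MO}. Berth\'e and Cecchi Bernales \cite{BC} used the tree property to decompose locally constant functions on dendric subshifts.

Section \ref{sreal} proves Theorem \ref{real} and item II) of Theorem \ref{rate}. Item I) is proved in section \ref{slow}. Robust costs are treated in section \ref{srob}, and Theorem \ref{open} in section \ref{sopen}. The letter $C$ denotes constants which may change from line to line.

\section{Ergodic systems as optimal plans}\label{sreal}

We will store sums along the orbit in a sparse set of coordinates. The idea of storing check symbols far away is due to Ornstein and Weiss \cite{OW}, who made the present a function of the remote past and future. We need this function to be a sum of two one-sided terms.

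We use two theorems of Krieger. An invertible non-atomic ergodic system of finite entropy is isomorphic to a minimal uniquely ergodic subshift \cite{K1}. A subshift with no periodic points and with topological entropy less than $\log d$ is conjugate to a subshift of $\Omega$ \cite{K2}. We also use the fact that a minimal Cantor system has, for every integer $B\geq1$, a clopen set whose return times lie in $[B,2B)$. To obtain one, cut the columns over a small clopen set.

The construction has an \emph{erasing version}, for Theorem \ref{real}, and a \emph{full version}, for Theorem \ref{rate}. Let $(Z,m,T)$ be a minimal uniquely ergodic subshift representing the given system, and let $h$ be its entropy. For Theorem \ref{rate}, start from any ergodic system of entropy $h$. Fix $h<h_1<\log d$ and an integer $J\geq1$. Constants in this section do not depend on the level $k$.

\bigskip

\textbf{Slots.} Choose a non-empty clopen set $U_1\subset Z$ with $h+m(U_1)\log6<h_1$. Choose clopen sets $U_{k+1}\subset U_k$ whose return times, for the map induced on $U_k$, lie between $4$ and $7$. Given $\zeta\in Z$, call $i\in\mathbb Z$ a \emph{$k$-slot} if $T^i\zeta\in U_k$. Consecutive $k$-slots are at distance between $4^{k-1}$ and $C8^k$.

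Let $\tilde Z$ be the subshift of all $\zeta\in Z$ decorated with one of the symbols $\langle,\ \rangle,\ \#,\ 0,\ 1$ in each $1$-slot. By unique ergodicity, there are at most $Ce^{nh_1}$ decorated words of length $n$, even if a sixth symbol $*$ is allowed. Since $\tilde Z$ has no periodic point, we can identify it with a subshift of $\Omega$. Let $r$ be a coding radius for this conjugacy and for its inverse. The notation $z_i$ always refers to the coordinates in $\Omega$.

\medskip

\emph{Rule 1.} The $k$-slot just before a $(k+1)$-slot carries $\langle$, and the one just after it carries $\rangle$. The other $k$-slots that are not $(k+1)$-slots are called \emph{$k$-cells}, and carry $\#$, $0$ or $1$.

\medskip

There is at least one $k$-cell between consecutive $(k+1)$-slots. Suppose Rule 1 holds for all $k$. Then a $k$-slot is a $(k+1)$-slot exactly when its two neighbours among the $k$-slots carry $\langle$ and $\rangle$, in this order. Indeed, any other $\langle$ in a $k$-slot lies in a $(k+1)$-slot, and two $k$-slots later there is a $k$-cell. By induction, we can decide whether $i$ is a $k$-slot or a $k$-cell from the coordinates within distance $C8^k$ of $i$.

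\bigskip

\textbf{Views and reports.} At level $k$ put $n=Jk$. The \emph{$k$-view} at $i$ is the decorated word occupying $[i-n,i+n]$. In the erasing version, the symbols in $k$-slots are replaced by $*$ in the view. There are $Q\leq Ce^{2nh_1}$ possible views. Choose an integer $L$, with $n<L\leq C8^k$, such that under Rule 1 the word $z_{(i-L,i+L)}$ determines the $k$-view at $i$, whether $i$ is a $k$-cell, and the symbol carried by $i$.

Let $B=\lceil C_19^ke^{2nh_1}\rceil$. Using a clopen subset of $Z$, select some $k$-cells as \emph{$k$-markers}, so that consecutive markers are between $B$ and $2B$ cells apart. Their distance in $\mathbb Z$ is at least $B$ and at most $N=C_28^kB$, for an integer $C_2$ independent of $k$ and $C_1$.

The \emph{report} of a $k$-marker $t$ lists the following data for each of the two $k$-markers $t'$ preceding $t$:

\smallskip
a) the distance $t-t'$;

b) for each view $v$ and each residue $j$ modulo $L$, the number of $i\in[t',t-L]$ such that $t-i\equiv j$ and the $k$-view at $i$ is $v$.
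\smallskip

\noindent These are $2+2LQ$ integers between $0$ and $2N$. We fix $C_1$ so large that, for all $k$, we have $B\geq 2L$ and the report can be written with $B-1$ bits.

\medskip

\emph{Rule 2.} Each $k$-marker carries $\#$. The $k$-cells between it and the next $k$-marker carry its report, padded with zeros.

\medskip

Let $\Sigma\subset\tilde Z$ be the set of points obeying both rules at all levels. It is closed and invariant.

\begin{lemma}\label{onto}
The projection $\Sigma\to Z$ is onto. In the erasing version, $\Sigma$ has a unique invariant probability $\mu$, and it is isomorphic to $m$.
\end{lemma}

\begin{proof}
Fix $\zeta$. It determines all slots, cells and markers. In the erasing version, reports of level $k$ involve only symbols outside the $k$-slots. By induction on $k$, the rules therefore prescribe exactly one symbol for each slot, except for a position which is a $k$-slot for every $k$. There the symbol is free. Hence the projection is onto, and it is one-to-one over the orbits which avoid $\bigcap_kU_k$. This intersection has measure zero, which gives the second assertion.

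In the full version, write the brackets and the symbols $\#$ required by the rules, and put $0$ in the other slots. Then write the reports of the markers $t\geq-t_0$, of all levels, from left to right. A report depends only on symbols to the left of its marker and is written to the right of it. So later steps do not invalidate it. A limit point as $t_0\to\infty$ belongs to $\Sigma$.
\end{proof}

\begin{lemma}\label{check}
Let $F$ be a function of the $k$-view at $0$, with $|F|\leq1$. On $\Sigma$ it coincides with a split function $s$ which depends only on $z_{[-3N,3N]}$ and satisfies $|s|\leq6N$.
\end{lemma}

\begin{proof}
Let $t^+$ be the first $k$-marker in $[L,\infty)$, and $t^-$ the last one in $(-\infty,-L]$. The positive coordinates determine $t^+$ and its report. The negative coordinates determine $t^-$. Since $B\geq2L$, at most one marker lies between them. So $t^-$ is one of the two markers preceding $t^+$, and part a) of the report says which. By part b), the sum
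\[S=\sum_{i\in L\mathbb Z\,\cap\,[t^-,\,t^+-L]}F(\hs^iz)\]
is a function of the positive coordinates. Let $S^+$ and $S^-$ be the parts of this sum with $i>0$ and $i<0$. By the choice of $L$, they are functions of the positive and of the negative coordinates, respectively. On $\Sigma$ we have
\[F=(S-S^+)-S^-.\]
Each of the three sums has at most $2N$ terms, and all the coordinates that we read lie in $[-3N,3N]$. Extend the two one-sided functions by zero on words which do not occur in $\Sigma$.
\end{proof}

In both versions we take $c=\dist(\cdot,\Sigma)$. Then $\alpha(c)=0$, and the optimal plans are the elements of $\Pi$ supported in $\Sigma$.

\begin{proof}[\textbf{Proof of Theorem \ref{real}}]
Use the erasing version, and let $\pi$ be optimal. Each marginal of $\pi$ extends to an invariant probability on $\Sigma$, which must be $\mu$. Thus $\pi$ and $\mu$ give the same integral to every split function. By Lemma \ref{check}, the $k$-view at $0$ has the same law under both. The probability that it contains $*$ is at most $(2Jk+1)4^{1-k}$, which tends to zero. When it contains no $*$, it determines $z_{[-n+r,n-r]}$. Hence $\pi$ and $\mu$ agree on all cylinders.
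\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{rate}, item II)}]
Use the full version. Any ergodic probability on $\Sigma$ is optimal and projects onto $m$, so its entropy is at least $h$.

Let $\pi\in\Pi$ satisfy $\int c\,d\pi\leq\eps$, and let $\Lip(u)\leq1$. We may assume $|u|\leq1$. For each view $v$ occurring in $\Sigma$, let $F(v)$ be the value of $u$ at some point of $\Sigma$ with view $v$ at $0$. Let $s$ be given by Lemma \ref{check}. If $z_{[-3N-1,3N+1]}$ occurs in $\Sigma$, then $|u-s|\leq\theta^{n-r}$ at both $z$ and $\hs z$. The other points are at distance at least $\theta^{3N+1}$ from $\Sigma$, so they have total mass at most $\eps\theta^{-3N-1}$. By (\ref{split}),
\[\int\delta u\,d\pi=\int\delta(u-s)\,d\pi\leq2\theta^{n-r}+14N\eps\,\theta^{-3N-1}.\]
Take the largest $k$ such that $\theta^{-3N}\leq\eps^{-1/2}$. Since $N$ is comparable to $(72e^{2Jh_1})^k$, we obtain
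\[\omega_c(\eps)\leq C(\log1/\eps)^{-\gamma'},\qquad\gamma'=\frac{\log(1/\theta)}{2h_1+J^{-1}\log72}.\]
If $h_1$ is close to $h$ and $J$ is large, then $\gamma'>\gamma$.
\end{proof}

\section{Positive entropy: a lower bound for the modulus}\label{slow}

In this section we prove item I) of Theorem \ref{rate}. We find a coboundary which is far from every sum of a function of a long past word and a function of a long future word. The estimate uses the trace method for random matrices, as in \cite{FK}.

\begin{proof}[\textbf{Proof of Theorem \ref{rate}, item I)}]
Let $\mu$ be the given plan. Fix $0<h'<h$, let $n$ be large, and put
\[K=e^{nh'},\qquad\kappa=10^{-7},\qquad\ell=\lfloor\kappa^2K^2/4\rfloor .\]
Let $N$ be the largest integer with $2d^{N+1}\leq4^\ell$. Then $N$ is comparable to $e^{2nh'}$, and $N>n$. Write $w(z)=z_{[-n,n]}$.

By the ergodic theorem for the conditional information, both
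\[-\tfrac1n\log\mu(z_{[1,n]}\mid y)\qquad\text{and}\qquad-\tfrac1n\log\mu(z_{[-n,0]}\mid x)\]
converge almost everywhere to the entropy of $\mu$. Also, $\mu$ has no atoms. So, on a set of measure at least $4/5$, both conditional probabilities are at most $1/K$ and $w(\hs z)\neq w(z)$. Averaging over all sets $H$ of words of length $2n+1$, we find one for which the subset $\mathcal G$ where moreover $w(z)\in H$ and $w(\hs z)\notin H$ has measure at least $1/5$.

Take independent uniform signs $(\xi_w)_{w\in H}$, put $\xi_w=0$ for $w\notin H$, and let $u(z)=\xi_{w(z)}$. Then $\Lip(u)\leq2\theta^{-n}$, and $\delta u=-u=\pm1$ on $\mathcal G$.

Let $V$ be the disjoint union of the past words $P=z_{[-N,0]}$ and the future words $Q=z_{[1,N]}$ of positive measure, and let $m(v)$ be the measure of $v\in V$. The \emph{label} of $P$ is $z_{[-n,0]}$, and that of $Q$ is $z_{[1,n]}$. Define symmetric matrices on $V$ by
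\[g(P,Q)=\mu(\mathcal G\cap[PQ]),\qquad \mathcal B(P,Q)=\xi_w\,\frac{g(P,Q)}{\sqrt{m(P)m(Q)}},\]
where $w$ is formed by the two labels. Entries between words on the same side are zero.

\bigskip

\textbf{Claim:} for some choice of the signs, the operator norm of $\mathcal B$ is at most $1/10$.

The kernel $g(v,v')/m(v)$ defines a random walk on $V$, which may be killed. From any vertex, the probability of stepping to a given label is at most $1/K$. For example, if $b$ is a future label, then
\[\mu(\mathcal G\cap[P]\cap[b])\leq\int_{[P]}\mu(b\mid y)\,\mathbf 1_{\{\mu(b\mid y)\leq1/K\}}\,d\mu\leq m(P)/K .\]
Each step uses an unordered pair of labels. In the expectation of $\operatorname{tr}\mathcal B^{2\ell}$, a closed walk contributes only if it uses every pair an even number of times, and it then contributes its probability. At least $\ell$ of its $2\ell$ steps repeat an earlier pair.

Let $l_0,l_1,\dots$ be the labels visited. Call a label \emph{heavy at time $t$} if it belongs to more than $\kappa K$ of the distinct pairs used in the first $t$ steps. For $t\leq2\ell$ there are at most $4\ell/(\kappa K)\leq\kappa K$ heavy labels. Call step $t+1$ \emph{rare} if $l_{t+1}$ is heavy at time $t$, or if this step repeats a pair and $l_t$ was not heavy at time $t-1$. Given the first $t$ steps, at most $2\kappa K+1\leq3\kappa K$ values of $l_{t+1}$ make the step rare. So this has conditional probability at most $3\kappa$.

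A step which repeats a pair is either rare or comes just after a rare step. A contributing walk therefore has at least $\ell/2$ rare steps. Summing over the starting vertex and over the possible times of these steps, we get
\[\mathbb E\,\|\mathcal B\|^{2\ell}\leq\mathbb E\operatorname{tr}\mathcal B^{2\ell}\leq\#V\cdot4^\ell(3\kappa)^{\ell/2}\leq16^\ell(3\kappa)^{\ell/2}.\]
Since $4(3\kappa)^{1/4}<1/10$, the claim follows.

\bigskip

Fix such signs. Let $\chi$ be the character of $\mathbb R$ which makes one turn over an interval of length $4$. It is $2$-Lipschitz, and $\chi(\pm1)=\pm\mathrm i$. For real functions $f(P)$ and $f'(Q)$, apply the claim to the unit vectors $\sqrt m\,\chi(f)$ and $\sqrt m\,\chi(f')$. We get
\[\Big|\int_{\mathcal G}u\,\chi(f+f')\,d\mu\Big|\leq\frac1{10},\qquad\text{while}\qquad\Big|\int_{\mathcal G}u\,\chi(\delta u)\,d\mu\Big|=\mu(\mathcal G)\geq\frac15 .\]
Hence $\int|\delta u-f-f'|\,d\mu\geq1/20$ for all $f$ and $f'$. Note that $\delta u$ is a function of $(P,Q)$. By the Hahn--Banach theorem there is a function $k(P,Q)$, with $|k|\leq1$, which is orthogonal in $L^2(\mu)$ to all sums $f+f'$ and satisfies $\int k\,\delta u\,d\mu\geq1/20$.

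Let $\mu_P$ and $\mu_Q$ be the two marginals of $\mu$, conditioned on $[P]$ and on $[Q]$. The probabilities
\[\pi^\pm=\sum_{P,Q}\big(1\pm k(P,Q)\big)\,\mu([PQ])\;\mu_P\otimes\mu_Q\]
have the same marginals as $\mu$, so they belong to $\Pi$. Their average agrees with $\mu$ on the cylinders over $[-N,N]$. Since $\mu$ is optimal and $\int c\,d\pi^-\geq\alpha(c)$, it follows that
\[\int c\,d\pi^+\leq\alpha(c)+2\Lip(c)\theta^N.\]
Since $\mu$ is invariant, $\int\delta u\,d\pi^+\geq1/20$, and so $\Delta(\pi^+)\geq\theta^n/40$.

Given a small $\eps$, we can choose $n=\frac1{2h'}\log\log(1/\eps)+O(1)$ so that $2\Lip(c)\theta^N\leq\eps$. Therefore
\[\omega_c(\eps)\geq C^{-1}(\log1/\eps)^{-\log(1/\theta)/(2h')}.\]
It remains to take $h'$ close to $h$.
\end{proof}

\section{Robust costs and forest subshifts}\label{srob}

We will need Lipschitz solutions of the dual problem. They are obtained in \cite[Section 5]{LM} for two symbols. We recall the argument, because we need a uniform bound.

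\begin{lemma}[\textbf{Lopes--Mengue}]\label{dual}
For every Lipschitz cost $c$ there is a split function $s$, whose two terms have Lipschitz constant at most $\Lip(c)/(1-\theta)$, such that $c+\delta s\geq\alpha(c)$. Equality holds on $\Sigma_c$.
\end{lemma}

\begin{proof}
The Kantorovich duality theorem of \cite{LM} gives, for each $a<\alpha(c)$, continuous functions $\varphi,\psi$ with
\[a+\varphi(\sigma x)-\varphi(x)+\psi(\sigma y)-\psi(y)\leq c(x,y).\]
Put $F(x)=\min_y\{c(x,y)-\psi(\sigma y)+\psi(y)\}-a$, so that $\Lip(F)\leq\Lip(c)$. Replace $\varphi(x)$ by the infimum of $\sum_{i<n}F(\sigma^ix')$ over $n\geq0$ and $\sigma^nx'=x$. This infimum is finite, preserves the inequality, and has Lipschitz constant at most $\theta\Lip(c)/(1-\theta)$. Do the same with $\psi$. Normalize both functions by constants, and let $a\to\alpha(c)$ using the Arzel\`a--Ascoli theorem. Take $s=\psi(\sigma y)-\varphi(x)$. The last assertion follows from (\ref{split}).
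\end{proof}

\begin{lemma}\label{linear}
A Lipschitz cost $c$ is robust if and only if $\omega_c(\eps)=O(\eps)$. In this case $\Sigma_c$ is the support of an invariant probability, and every Lipschitz $u$ can be written on $\Sigma_c$ as
\begin{equation}\label{dec}
u=\psi(z_{-1},z_{-2},\dots)+\varphi(z_1,z_2,\dots)+g,\qquad g\circ\hs=g,
\end{equation}
with $\Lip(\psi),\Lip(\varphi)\leq C\Lip(u)$.
\end{lemma}

\begin{proof}
Since $\Delta\leq1$, the bound $\omega_c(\eps)=O(\eps)$ means that, for some $\eta>0$,
\begin{equation}\label{sharp}
\int c\,d\pi-\alpha(c)\geq\eta\,\Delta(\pi)\qquad\text{for all }\pi\in\Pi .
\end{equation}
If $c$ is robust and $\Lip(u)\leq\eta$, then $\alpha(c+\delta u)$ and $\alpha(c)$ both equal the minimum of $\int c$ over invariant plans. This gives (\ref{sharp}). Conversely, (\ref{sharp}) implies that the optimal plans of $c$ are invariant, and are optimal for $c+\delta u$ with the same value.

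Apply Lemma \ref{dual} to $c$ and to $c+\delta u$, where $\Lip(u)=\eta$. We get $c+\delta s_0=c+\delta u+\delta s_1$ on $\Sigma_c$. So $u-s_0+s_1$ is invariant there, and (\ref{dec}) follows by scaling.
\end{proof}

A \emph{right ray} of a subshift $\Sigma$ is a sequence $z_{[1,\infty)}$ with $z\in\Sigma$. A word or a right ray is \emph{left special} if at least two letters can precede it in $\Sigma$. Left rays, and right special words and rays, are defined symmetrically. There are at most $p(n+1)-p(n)$ left special words of length $n$, and the same holds for right special words. The \emph{Rauzy graph} $\Gamma_n$ has vertices $\cL_n$ and edges $\cL_{n+1}$, each word joining its prefix to its suffix.

\begin{lemma}\label{dendric}
Suppose that $E_{1,1}(w)$ has no cycle for all long words $w$ of $\Sigma$. Then $\Sigma$ is eventually dendric, and $p(n+1)-p(n)$ is eventually constant. There is $n_0$ such that every left special word of length at least $n_0$ is a prefix of a right ray which can be preceded by the same letters. The symmetric statement holds for right special words.
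\end{lemma}

\begin{proof}
The number $p(n+2)-2p(n+1)+p(n)$ is the sum, over $w\in\cL_n$, of $\#\text{edges}-\#\text{vertices}+1$ for $E_{1,1}(w)$. For a graph with no cycle, this term is one minus the number of components. So the non-negative integers $p(n+1)-p(n)$ are eventually non-increasing. They are then eventually constant, and from there on the graphs are trees.

By \cite[Proposition 3.5]{DP}, in an eventually dendric subshift each long left special word has a one-letter extension to the right which can be preceded by the same letters. Iterating gives the ray.
\end{proof}

\begin{lemma}\label{osc}
Let $\Sigma$ and $n_0$ be as in Lemma \ref{dendric}. Suppose that $u$ coincides on $\Sigma$ with a split function $\psi+\varphi$. Put
\[J_k=\sup\{|u(z)-u(z')|:\ z,z'\in\Sigma\text{ agree on }[-k,\infty)\}.\]
If $m\geq n_0$ and $z,z'\in\Sigma$ agree on $[-m,-1]$, then
\[|\psi(z)-\psi(z')|\leq C\sum_{k\geq m}J_k,\]
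where $C$ depends only on $\Sigma$. The symmetric bound holds for $\varphi$.
\end{lemma}

\begin{proof}
For $w\in\cL_k$ with $k\geq n_0$, let $o(w)$ be the oscillation of $\psi$ on $\{z\in\Sigma:z_{[-k,-1]}=w\}$. If only one letter $a$ can precede $w$, then $o(w)=o(aw)$. If two letters $a,a'$ can, Lemma \ref{dendric} gives two points which read $aw$ and $a'w$ on $[-k-1,-1]$ and agree on $[-k,\infty)$. They have the same value of $\varphi$, so their values of $\psi$ differ by at most $J_k$. Hence $o(w)\leq\sum_ao(aw)+J_k$. The number of left special words of each length is bounded, so
\[\sum_{w\in\cL_k}o(w)\leq\sum_{w\in\cL_{k+1}}o(w)+CJ_k.\]
Finally, $\sum_{w\in\cL_N}o(w)\leq p(N)\Lip(\psi)\theta^N$ tends to zero.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{robust}}]
We begin with I). Write $\Sigma=\Sigma_c$. Call a point \emph{recurrent} if each of its words occurs in it infinitely often in both directions. These points are dense in $\Sigma$, because $\Sigma$ is the support of an invariant probability.

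\bigskip

\textbf{Claim 1:} $p(n)=O(n)$, and there are finitely many special rays.

Choose recurrent points $z^1,\dots,z^t$ which together contain all words of $\cL_{2n+1}$, in such a way that each $z^i$ contains a word $w_i\in\cL_{2n+1}$ absent from the earlier ones. Two occurrences of $w_i$ in $z^i$ give a closed directed walk in $\Gamma_{2n}$ which uses $w_i$ and no $w_j$ with $j>i$. These walks are linearly independent in the cycle space. If $\Gamma_{2n}$ has $\nu$ components, it follows that
\[t\leq p(2n+1)-p(2n)+\nu .\]

For each $w\in\cL_{2n+1}$ choose a point $z^w$, in one of these $t$ orbits, which reads $w$ on $[-n,n]$. Let $u$ be a function of $z_{[-n,n]}$ with $|u|\leq1$. Then $\Lip(u)\leq2\theta^{-n}$. So there is an integer $r$, independent of $n$ and $u$, such that each of $\psi$ and $\varphi$ in (\ref{dec}) is within $1/4$ of a function of its first $n+r$ variables. The function $g$ is constant on each orbit. Evaluating at the points $z^w$, we see that the whole unit ball of $\ell^\infty(\cL_{2n+1})$ is within $1/2$ of a fixed subspace of dimension at most $2p(n+r)+t$. Such a subspace must be the whole space. Thus $p(2n+1)\leq2p(n+r)+t$, and
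\[p(2n)\leq2p(n+r)+\nu .\]

Let $2\leq j\leq2n$. At most $p(2n)/j$ components of $\Gamma_{2n}$ have more than $j$ vertices. By the Morse--Hedlund theorem, each other component carries a periodic point of period at most $j$. By the Fine--Wilf theorem, such a point is determined by $z_{[1,2j]}$. Therefore $\nu\leq p(2n)/j+p(2j)$. With $P_k=p(2^k+2r)$ and $n=2^k+r$ we obtain
\[(1-1/j)P_{k+1}\leq2P_k+p(2j).\]
The choice $j=2$ gives $P_k=O(4^k)$, so $p(n)=O(n^2)$. The choice $j=k^2$ then gives $(1-k^{-2})P_{k+1}\leq2P_k+O(k^4)$. Hence $P_k=O(2^k)$ and $p(n)=O(n)$.

In particular, $p(n+1)-p(n)$ is bounded along a subsequence. This bounds the number of special rays.

\bigskip

\textbf{Claim 2:} for each $R\geq1$ there is $M$ with the following property. Let $w$ be a non-empty word, which is not a power of a letter if $R>1$. Then no cycle of $E_{R+M,R+M}(w)$ is mapped isomorphically, by truncation, onto a cycle of $E_{R,R}(w)$.

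Suppose that the edges $(a_i,b_i)$, $1\leq i\leq2l$, form such a cycle, in this order. Then $l\leq d^R$. Choose points $z^i\in\Sigma$ which read $a_iwb_i$, with $w$ on an interval $[-k,k']$, where $k'\in\{k,k+1\}$. Let $u$ be the indicator of the cylinder of $z^1$ over $[-k-R,k'+R]$. Then $u(z^1)=1$, and $u(z^i)=0$ for $i\neq1$.

If $u(\hs z^i)=1$ for some $i$, then $w$ is a power of a letter and $a_1$ ends with that letter. This is excluded if $R>1$. If $R=1$, we exclude it by numbering the cycle so that the last letter of $a_1$ differs from the first letter of $w$. Hence
\[\Big|\sum_i(-1)^i\delta u(z^i)\Big|=1 .\]
By (\ref{dec}), $\delta u=\delta\psi+\delta\varphi$ on $\Sigma$. These terms depend only on $y$ and only on $x$, respectively, and have Lipschitz constants at most $C\theta^{-k-R}$. Consecutive points of the cycle agree alternately on $[-k-R-M,0]$ and on $[1,k+R+M]$. Pairing the terms, we get $1\leq Cd^R\theta^M$, with $C$ independent of $w$ and $M$. This is false for large $M$.

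\bigskip

\textbf{Claim 3:} no special ray is periodic.

Suppose that a left special ray $\lambda$ has period $q$. It can be preceded by a letter $a\neq\lambda_q$. Let $M$ be given by Claim 2 for $R=1$. Each word $a\lambda_{[1,k]}$ occurs in a recurrent point. That point cannot follow $\lambda$ forever, since $a\lambda_{[1,q]}$ does not occur in $\lambda$. So there are arbitrarily long prefixes $w$ of $\lambda$ which occur in $\Sigma$ inside a word $UwV$, where $|U|=|V|=M+1$, the word $U$ ends with $a$, and the first letter of $V$ breaks the period.

Choose two such prefixes $w,w'$ with the same $U$ and $V$, such that $|w'|-|w|$ is a multiple of $q$ larger than $M$. Let $U'$ and $V'$ be the periodic continuations of $w$, of length $M+1$, to the left and to the right. Then $Uw'$ begins with $UwV'$, and $w'V$ ends with $U'wV$. So the four words
\[UwV,\qquad UwV',\qquad U'wV',\qquad U'wV\]
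occur in $\Sigma$. This contradicts Claim 2. The case of right special rays is symmetric.

\bigskip

\textbf{Claim 4:} $E_{1,1}(w)$ has no cycle for all long $w$.

By Claims 1 and 3 there is $R$ such that, if two special rays differ by the deletion of $j$ letters at the finite end, then $j<R$. Let $M$ be given by Claim 2. Call a special ray \emph{terminal} if no such deletion with $j\geq1$ leaves a special ray. Every special ray becomes terminal after fewer than $R$ letters are deleted. Each extension of a special ray by $R$ letters has a unique continuation by $M$ more letters.

Let $\mathcal P$ be the set of prefixes of length $n_1$ of the terminal left special rays. Let $\mathcal Q$ be the set of suffixes of length $n_1$ of the terminal right special rays. By compactness we can fix $n_1$, and then $n_2\geq n_1+R$, so that:

\smallskip
a) the words of $\mathcal P$ are not powers of a letter, and have the same left extensions of length $R+M$ as their rays;

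b) two occurrences of words of $\mathcal P$ are shifted by at least $R$ from each other;

c) each left special word of length at least $n_2$ begins with a word of $\mathcal P$ after fewer than $R$ letters are deleted;
\smallskip

\noindent and the symmetric statements hold for $\mathcal Q$. Property b) holds because no terminal ray is a proper tail of a terminal ray.

Call a word a \emph{core} if it has length at least $n_2$, begins with a word of $\mathcal P$, and ends with a word of $\mathcal Q$. For a core $w$, property a) shows that truncation is an isomorphism from $E_{R+M,R+M}(w)$ onto $E_{R,R}(w)$. By Claim 2, this graph has no cycle. For any word $v$, let $e(v)+1$ be the number of its left extensions of length $R$. Counting the edges of $E_{R,R}(w)$ gives
\begin{equation}\label{weights}
\sum_b e(wb)\leq e(w),
\end{equation}
where $b$ runs over the right extensions of length $R$. Call the core $w$ \emph{bad} if $e(wb)<e(w)$ for all $b$. We show that there are finitely many bad cores.

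A core $w'$ is a \emph{child} of $w$ if $w$ is the longest core which is a proper prefix of $w'$. By b), a child begins with some $wb$, $|b|=R$. Two children cannot begin with the same $wb$. Indeed, their longest common prefix would be right special, and by c) it would begin with a core longer than $w$. For the same reason, two cores which are not children of any core cannot share a prefix of length $n_2+R$. So the cores form finitely many rooted trees. By (\ref{weights}),
\[\sum_{w'\text{ child of }w}e(w')^2\leq e(w)\max_be(wb)\leq e(w)^2,\]
and the last inequality is strict if $w$ is bad. Hence a tree with root $w$ has at most $e(w)^2$ bad cores.

It follows that, for every long core $w$, some right vertex $b^*$ of $E_{R,R}(w)$ is adjacent to all left vertices. By symmetry, some left vertex $a^*$ is adjacent to all right vertices. These edges form a spanning tree, so there are no others.

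Now let $v$ be a long word. If it is not special on both sides, then $E_{1,1}(v)$ is a star. Otherwise, by c), $v=awb$ with $w$ a long core and $|a|,|b|<R$. Then $E_{1,1}(v)$ is obtained from a subgraph of $E_{R,R}(w)$ by identifying vertices on the same side and merging parallel edges. Each edge meets the image of $a^*$ or that of $b^*$. So at most one left vertex has degree larger than one, and there is no cycle.

\bigskip

\textbf{Claim 5:} $\Sigma$ is a finite union of minimal eventually dendric subshifts.

By Claim 4, Lemma \ref{dendric} applies to $\Sigma$ and to all its subshifts. In particular, $p(n)$ is eventually affine. An irreducible eventually dendric subshift is minimal \cite[Theorem 7.5]{DP}, so every recurrent point belongs to a minimal subshift. It is enough to show that there are finitely many of these.

Each infinite minimal subshift has a left special ray, so there are finitely many infinite ones. By Claim 3, the long words of a given periodic orbit are not special. So this orbit forms a component of $\Gamma_n$ for all large $n$. If $w\in\cL_n$ and $E_{1,1}(w)$ is connected, all edges of $\Gamma_n$ at $w$ are vertices of a single component of $\Gamma_{n+1}$. Hence the number of components is eventually non-increasing, and there are finitely many periodic orbits.

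\bigskip

We can now finish I). By Claim 5, the function $g$ in (\ref{dec}) is constant on each of finitely many disjoint subshifts. It is therefore a function of finitely many positive coordinates. So every Lipschitz function is split on $\Sigma$. Let $m,n\geq n_0$, and let $u$ be a function of $z_{[-m,n]}$. In Lemma \ref{osc} we have $J_k=0$ for $k\geq m$. Thus, on $\Sigma$, the term $\psi$ depends only on $z_{[-m,-1]}$, and likewise $\varphi$ depends only on $z_{[1,n]}$. So every function on the edges of $G_{m,n}$ is a sum of functions of the two endpoints. Such a function has zero alternating sum along any cycle. Hence $G_{m,n}$ has no cycle.

\bigskip

We turn to II). For long $w$, the graph $E_{1,1}(w)$ is a subgraph of some $G_{m,n}$ with $m$ and $n$ large. So Lemmas \ref{dendric} and \ref{osc} apply to $\Sigma$.

To compute $\Delta$ it is enough to use locally constant functions $u$ with $\Lip(u)\leq1$ and $|u|\leq1$. For large $N$, such a $u$ defines a function on the edges of $G_{N,N}$. On a graph without cycles, every edge function is a sum of functions of the endpoints. Thus $u=\psi+\varphi$ on $\Sigma$.

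Since $J_k\leq\theta^k$, Lemma \ref{osc} lets us write $\psi=\psi_0+\psi_1$ and $\varphi=\varphi_0+\varphi_1$ on the rays of $\Sigma$. Here $\psi_0,\varphi_0$ depend on their first $n_0$ variables, and $\psi_1,\varphi_1$ have sup norm and Lipschitz constant at most $C$, independently of $u$. Then $\psi_0+\varphi_0$ is bounded by a constant on $\Sigma$. Since we are in a fixed finite-dimensional space, we can replace $\psi_0$ and $\varphi_0$ by uniformly bounded functions with the same sum. Extend the one-sided functions to $A^{\mathbb N}$, keeping their Lipschitz constants. We obtain a split function $s$ with $\Lip(s)\leq C$ and $s=u$ on $\Sigma$.

Therefore $|\delta(u-s)|\leq C\dist(\cdot,\Sigma)$, and (\ref{split}) gives
\[\Delta(\pi)\leq C\int\dist(\cdot,\Sigma)\,d\pi\qquad\text{for all }\pi\in\Pi .\]
The cost $c+t\dist(\cdot,\Sigma)$ has the same minimum as $c$, so it satisfies (\ref{sharp}) with $\eta=t/C$.
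\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
The first assertion follows from I), Lemma \ref{linear}, and II) with $c=0$. Being eventually dendric is invariant under conjugacy \cite[Theorem 6.1]{DP}, which gives one direction of the second.

Conversely, suppose that $E_{1,1}(w)$ is a tree whenever $|w|\geq k$. For the presentation by blocks of length $k+2$, the graph $G_{m,n}$ is the disjoint union of the graphs $E_{m+1,n+1}(w)$ with $|w|=k$. So it suffices to show that a weighting of the edges of $E_{m,n}(w)$ with zero sum at each vertex is zero. This is clear if $m=0$ or $n=0$. Otherwise, by induction, summing the weights over the first letter, or over the last letter, gives zero. So they give weightings with zero vertex sums on trees $E_{1,1}(w')$, $|w'|\geq k$, and these vanish.
\end{proof}

\section{Sturmian plans and open sets of costs}\label{sopen}

This section proves Theorem \ref{open}. The cost is built from convex functions of sums over windows. Sturmian sequences are known to minimize such functions among stationary processes of given frequency \cite{Ha}. Here we need an estimate which is uniform in the frequency and also covers non-invariant plans.

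For $\beta\in[0,1]$, let $S_\beta$ be the closure of the set of sequences
\begin{equation}\label{mech}
\xi_i=\lfloor\tau+(i+1)\beta\rfloor-\lfloor\tau+i\beta\rfloor,\qquad\tau\in\mathbb R/\mathbb Z .
\end{equation}
For rational $\beta$ this is a periodic orbit. A word of length $q$ in $S_\beta$ has $\lfloor q\beta\rfloor$ or $\lceil q\beta\rceil$ ones. The slopes for which a given word occurs form an interval, since the word is described by linear inequalities in $(\tau,\beta)$.

We use the following classical facts \cite{AR,Be,MRS}. Let $J$ be a Farey interval with mediant $p/q$. All irrational slopes in $J$ have the same words of length less than $q$. Their Rauzy graph $\Gamma_{q-2}$ consists of two loops meeting at one vertex $v$, which has $p-1$ ones. The loops spell the periodic orbits of the two endpoints of $J$, and pass through $v$ as $0v0$ and $1v1$. The words $0v1$ and $1v0$ occur for all irrational slopes in $J$. Finally, the minimal forbidden words of an irrational slope $\beta$ are indexed by the Farey intervals containing it: they are $1v1$ if $\beta<p/q$, and $0v0$ if $\beta>p/q$.

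\begin{proof}[\textbf{Proof of Theorem \ref{open}}]
Write $z_i=(\xi_i,\xi_i')$, and identify $\{0,1\}^{\mathbb Z}$ with the set where $\xi_i'=\xi_{i+1}$ for all $i$. Let $[0,1]=J_0\supset J_1\supset\cdots$ be the Farey intervals containing $\rho$. The mediant $p_j/q_j$ of $J_{j-1}$ cuts it into $J_j$ and another Farey interval $J_j'$. The intervals $J_j'$ cover $[0,1]\setminus\{\rho\}$. Since the partial quotients are bounded, the number of $q_j$ in $[r,2r+1]$ is bounded independently of $r$.

Let $\Lambda_k$ be the union of the periodic orbits of the two endpoints of $J_k'$. Put $J_\infty'=\{\rho\}$ and $\Lambda_\infty=S_\rho$. The set $\cK=\bigcup_{k\leq\infty}\Lambda_k$ is a subshift. No $p_j/q_j$ is interior to $J_k'$. Put $\epsilon_{jk}=1$ if $J_k'$ lies to the right of $p_j/q_j$, and $\epsilon_{jk}=-1$ otherwise. All constants below are independent of $k\leq\infty$.

For an interval $I\subset\mathbb Z$, let $N_I=\sum_{i\in I}\xi_i$ and $r(I)=\max_{i\in I}|i|$. Define
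\[R_k=\sum_{j\geq1}\ \sum_{\substack{|I|=q_j\\ I\cap\{0,1\}\neq\emptyset}}\theta^{r(I)}\max\{0,\ \epsilon_{jk}(p_j-N_I)\}.\]
Then $R_k\geq0$, and $R_k=0$ on $\Lambda_k$. A term with $r(I)=r$ has $r\leq q_j\leq2r+1$, so the number of such terms is bounded. Changing $\xi_i$ therefore changes $R_k$ by at most $C\theta^{|i|}$, and $\Lip(R_k)\leq C$. For the same reason, and because $\max\{0,t\}-\max\{0,-t\}=t$, the difference $R_\infty-R_k$ has the form
\begin{equation}\label{affine}
a+\sum_ib_i\xi_i,\qquad|b_i|\leq C\theta^{|i|}.
\end{equation}
We will take $c=R_\infty+M\dist(\cdot,\cK)$ with $M$ large. For $\pi\in\Pi$ write $d_\pi=\int\dist(\cdot,\cK)\,d\pi$.

\bigskip

\textbf{Claim 1:} $\int\dist(\cdot,\Lambda_k)\,d\pi\leq C\big(\int R_k\,d\pi+d_\pi\big)$ for all $\pi\in\Pi$.

We first check that a binary word which occurs in $\cK$ but not in $\Lambda_k$ has a factor of some length $q_j$ with $p_j-\epsilon_{jk}$ ones. For $k=\infty$ this is the description of the minimal forbidden words. For finite $k$, let $v$ and $p/q$ belong to $J_k'$. The words $0v1$ and $1v0$ occur only for slopes interior to $J_k'$, so they do not occur in $\cK$. Thus a word of $\cK$ cannot pass from one loop to the other. If it does not occur in $\Lambda_k$, it must contain a word of length less than $q$ which is minimal forbidden for the irrational slopes in $J_k'$. This is the required factor.

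For $|I|=q_j$, let $F_I$ be the event $\epsilon_{jk}(p_j-N_I)\geq1$. Suppose $\dist(z,\Lambda_k)=\theta^m$. If $z_{[-m-1,m+1]}$ occurs in $\cK$, then $F_I$ holds for some $I\subset[-m,m+1]$. Otherwise $\dist(z,\cK)\geq\theta^{m+1}$. Hence
\[\theta\dist(\cdot,\Lambda_k)\leq\dist(\cdot,\cK)+\sum_j\sum_{|I|=q_j}\theta^{r(I)}\mathbf 1_{F_I}.\]
The intervals meeting $\{0,1\}$ contribute at most $R_k$. Any other interval can be translated until it begins at $1$ or ends at $0$. This does not change $\pi(F_I)$, since the marginals are stationary, and it decreases $r(I)$ by the length of the translation. Summing a geometric series proves the claim.

\bigskip

\textbf{Claim 2:} if $\Lip(f)\leq1$, then $f$ coincides on $\Lambda_k$ with a function of the form (\ref{affine}).

Let $I=[-l,l']$ with $|l-l'|\leq1$. For finite $k$ take $|I|=q-1$, with $q$ as above, and take an irrational $\beta\in J_k'$. The points of $\Lambda_k$ then correspond bijectively to the words of $S_\beta$ over $I$. For $k=\infty$ take $\beta=\rho$, and choose one point of $\Lambda_\infty$ for each word over $I$. In both cases $f$ gives a function of these words, and so a step function of $\tau$ in (\ref{mech}).

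Its jumps $t_i$ are at the points $\tau=-i\beta$, $-l\leq i\leq l'+1$, and $\sum t_i=0$. As $\tau$ crosses $-i\beta$, the coordinate $\xi_{i-1}$ increases by one, $\xi_i$ decreases by one, and the rest of the word is unchanged. So $|t_i|\leq C\theta^{|i|}$. Put
\[b_i=\sum_{i'>i}t_{i'}=-\sum_{i'\leq i}t_{i'}.\]
Then $|b_i|\leq C\theta^{|i|}$, and $b_i=0$ outside $I$. The function $\sum b_i\xi_i$ has the same jumps $t_i$, so it differs from our step function by a constant. This proves the claim for finite $k$. For $k=\infty$, let $|I|\to\infty$ and take a limit of the coefficients along a subsequence.

\bigskip

Now let $\pi\in\Pi$ and $\beta=\int\xi_1\,d\pi$. We have $\int\xi_i\,d\pi=\beta$ for $i\geq1$. On $\cK$ we have $\xi_0=\xi_{-1}'$ and $\xi_0'=\xi_1$. Since the past is stationary, it follows that $|\int\xi_i\,d\pi-\beta|\leq Cd_\pi$ for all $i$.

Choose $k\leq\infty$ with $\beta\in J_k'$, and let $\mu$ be the invariant probability on $\Lambda_k$ whose frequency of ones is $\beta$. The integrals of a function (\ref{affine}) under $\pi$ and $\mu$ differ by at most $Cd_\pi$. By Claim 2 and then Claim 1,
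\[W_1(\pi,\mu)\leq C\int\dist(\cdot,\Lambda_k)\,d\pi+Cd_\pi\leq C'\Big(\int R_k\,d\pi+d_\pi\Big).\]
Since $R_\infty-R_k$ has the form (\ref{affine}), we also have
\[\int c\,d\pi-\int c\,d\mu\geq\int R_k\,d\pi+(M-C)d_\pi .\]
Fix $M\geq C+1$ and put $\eta=1/C'$. Then
\[\int(c+f)\,d\pi-\int(c+f)\,d\mu\geq(\eta-\Lip(f))\,W_1(\pi,\mu).\]
If $\Lip(f)<\eta$ and $\pi$ is optimal for $c+f$, this forces $\pi=\mu$. So $\pi$ is invariant.

Finally, $c\geq0$ and $c=0$ on $S_\rho$. By Claim 1 with $k=\infty$, every optimal plan of $c$ is supported in $S_\rho$. Being invariant, it is the Sturmian measure.
\end{proof}

\end{document}
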